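# Information Abstraction with Bounds Can Require Busy-Beaver Size, Even for Fixed Zero-Sum Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of game abstraction bounds the loss from solving a given abstract game. It says much less about how large that game has to be. We study this question for information abstractions, which keep the hidden states, actions and payoffs (the *rules*) and may replace the players' signals by any others. We ask for an additive guarantee of the kind proved by Kroer and Sandholm: every δ-Nash equilibrium of the abstraction should correspond to a (δ+ε)-Nash equilibrium of the original game. We also ask that the two have nearly the same distribution of states and actions. For fixed rules, such an abstraction always exists with a size that depends only on ε. We show that for one fixed set of two-player zero-sum rules, with one move per player, the worst-case size over arbitrarily correlated signals is the busy-beaver function, up to computable changes of argument. It therefore exceeds every computable function of 1/ε. The lower bound persists when the guarantee is required at a single accuracy δ ∈ (0, 1/2], provided that ε/δ is small. For one fixed set of general-sum rules, it holds even for exact equilibria. With infinite signal spaces, some games with these rules have no finite abstraction of small error. The proofs combine the undecidability theorem of Bowen, Chapman, Lubotzky and Vidick with a new rigidity lemma for signal structures.

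**Keywords:** Extensive-form game · abstraction · Nash equilibrium · lower bounds · computability.

## 1 Introduction

A standard way to solve a large imperfect-information game is to replace it by a smaller *abstraction*, compute an approximate equilibrium there, and translate the result back. In *information abstraction* the moves and payoffs are kept, and only the players' signals are simplified. The user of this method faces a trade-off between the size of the abstraction and the error that it introduces.

Gilpin and Sandholm [10] showed how to find lossless abstractions in a structured class of games. Lossy abstractions can be much smaller, but they are harder to analyze, and refining one can make its equilibria worse [24]. Čermák et al. [5] refine an abstraction until a target error is met, and new construction methods continue to appear [13, 19].

The closest results on abstraction concern solution quality in extensive-form games. Lanctot et al. [18] and Kroer and Sandholm [14, 15] bound the error under structural conditions on the merged information sets. Kroer and Sandholm [16] unify these results and extend them to abstractions that are solved only approximately. Under their conditions the two sources of error add: a δ-Nash equilibrium of the abstraction lifts to a (δ+ε)-Nash equilibrium, where ε measures the difference between the games.

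These theorems evaluate an abstraction that has already been chosen. They leave open whether a *small* abstraction with such a guarantee exists. One might hope that a better analysis, or a more liberal kind of abstraction, would give an explicit size bound in terms of the rules and ε. We show that a bound exists, but that in general it is not computable.

We allow the abstraction to use any signal structure and any map back to the original game, provided that the map nearly preserves the distribution of states and actions. For fixed rules, the required size is then bounded by a function of ε alone (Theorem 1). For one set of two-player general-sum rules, this function has busy-beaver growth, even if only exact equilibria must be mapped back (Theorem 2). For one set of two-player *zero-sum* rules, the additive guarantee for approximate equilibria forces the same growth (Theorem 3). The rules are very large but do not depend on ε. The hard instances have strongly correlated signals, and Section 6.1 shows that this is necessary.

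Our starting point is the undecidability of *subgroup tests*, proved by Bowen, Chapman, Lubotzky and Vidick [3] and Bowen, Chapman and Vidick [4] by strengthening MIP\* = RE [11]. Lyons, Terlov and Vidnyánszky [20] deduced from it the result that is mathematically closest to ours: the size of a bounded-degree graph needed to match the radius-$r$ statistics of another within ε has no bound computable from $(r,\epsilon)$. There the approximating object is itself a graph, its cycles can be observed, and the radius is part of the input. Here the approximating object is an arbitrary distribution, only strategic behavior can be observed, and the rules are fixed. Gensbittel, Pęski and Renault [9] showed that no finite family of signal structures approximates all others in value, uniformly over all zero-sum games. Their action sets are unbounded, whereas ours are fixed.

## 2 Extensive-form games with fixed rules

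Our lower bounds need only games in which each player moves once. *Rules* $R=(\Omega,A_1,A_2,u_1,u_2)$ consist of a finite set of hidden states, two finite action sets, and rational payoffs $u_i:\Omega\times A_1\times A_2\to[-1,1]$. They are *zero-sum* if $u_1+u_2=0$.

A *deal* is a probability distribution $\mu$ on $\Omega\times X\times Y$. The signal sets $X$ and $Y$ are finite unless we say otherwise. In the game $\Gamma(R,\mu)$, Chance draws $(\omega,x,y)$ from $\mu$. Player 1 sees only $x$ and chooses $a_1$, and Player 2 sees only $y$ and chooses $a_2$. The *size* of the deal is $\max(|X|,|Y|)$, which bounds the number of information sets per player.

The *regret* of a behavioral strategy profile is the largest expected gain that either player can obtain by deviating. A *δ-Nash equilibrium* has regret at most δ. The *outcome* of a profile is the distribution of $(\omega,a_1,a_2)$. Distances between distributions are in total variation.

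We write $\mathrm{BB}(k)$ for the longest running time of a halting program of length at most $k$. This *busy-beaver function* eventually exceeds every computable function.

## 3 Game abstractions

**Definition 1 (Abstraction with bounds).** *Fix rules $R$. A deal $\mu'$ is a $(\delta,\epsilon)$-abstraction of $\mu$ if, for every $\delta$-Nash equilibrium of $\Gamma(R,\mu')$, some $(\delta+\epsilon)$-Nash equilibrium of $\Gamma(R,\mu)$ has an outcome within $\epsilon$ of its outcome. It is an $\epsilon$-abstraction if this holds for every $\delta\ge0$.*

Let $N_R(\delta,\epsilon)$ be the least $N$ such that every deal has a $(\delta,\epsilon)$-abstraction of size at most $N$. Define $N_R(\epsilon)$ likewise for $\epsilon$-abstractions. Then $N_R(\delta,\epsilon)\le N_R(\epsilon)$, and both are nonincreasing in $\epsilon$.

The usual way to obtain $\mu'$ is to *merge* signals into buckets. A lifted strategy then plays at each signal as the abstract strategy plays at its bucket, which preserves the outcome exactly. A merging whose lifting error is always at most $\epsilon$ is therefore an $\epsilon$-abstraction. Definition 1 also allows sampled, reweighted or artificial signals, and arbitrary maps between profiles. Our lower bounds apply to all these methods. The upper bound in Theorem 1 uses this freedom and is not a claim about merging.

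Allowing an $\epsilon$-abstraction to change each leaf payoff by up to $\epsilon$ would make little difference. Regrets change by at most $2\epsilon$, so restoring the payoffs gives a $3\epsilon$-abstraction. Unlike [16], we do not allow the action sets to change. Some restriction is needed, since otherwise a game without choices that plays out a precomputed equilibrium would count as an abstraction.

## 4 Measuring the structure of a deal through its equilibria

We will use equilibria to force a deal to contain a finite set with permutations acting on it. Signals may carry arbitrary noise, so the permutations cannot be expected to act on the signals themselves. Our first lemma finds a partition of the signals on which they nearly act.

Let $(X,\alpha)$ be a finite probability space with full support, and let $\Lambda$ be a set of $q$ *letters*. For each $a\in\Lambda$, let $\gamma_a$ be a distribution on pairs $(x,x')$ with both marginals equal to $\alpha$. Assume that one of these, $\gamma_e$, is symmetric. Write
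$$K_af(x)=\mathbb E_{\gamma_a}[f(x')\mid x].$$
To draw a *sibling pair* $(x',x'')$, choose a uniform letter $b$ and $x\sim\alpha$, and then draw twice independently from $\gamma_b(\cdot\mid x)$. For a map $c$ on $X$, let $\partial c$ be the probability that $c(x')\ne c(x'')$. We say that $c$ *refines* $c_0$ if $c_0$ is a function of $c$.

**Lemma 1.** *Let $\eta>0$. Suppose that for every $f:X\to\{0,1\}$ and every letter $a$, a sibling pair satisfies*
$$\Pr\Big[|K_af(x')-K_af(x'')|>\tfrac1{256q}\Big]\le\eta. \tag{1}$$
*Then every $c_0$ with $\partial c_0\le\eta$ has a refinement $c:X\to J$, with $J$ finite, and there are maps $\tau_a:J\to J$ such that*
$$\Pr_{\gamma_a}\big[c(x')\ne\tau_a(c(x))\big]=O(\sqrt\eta)\qquad\text{for all }a\in\Lambda.$$
*The implied constant depends only on $q$.*

Two features matter. The bound does not depend on $|X|$, over which we have no control. Also, the tolerance in (1) stays fixed as $\eta\to0$, so a fixed finite game can test the hypothesis.

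**Definition 2 (Systems and local constraints).** *Fix finite sets $S$ of generators and $\Sigma$ of labels. A system is a nonempty finite set $V$ with a labeling $\ell:V\to\Sigma$ and a permutation $v\mapsto vs$ for each $s\in S$. Words in the generators and their inverses act from left to right.*

*A local constraint consists of a finite set $W$ of words, a set of allowed patterns in $\Sigma^W$, and a set $\mathrm{Fix}(P)\subseteq W$ for each pattern $P$. A point $v$ is valid if its pattern $P=(\ell(vw))_{w\in W}$ is allowed and $vw=v$ for all $w\in\mathrm{Fix}(P)$.*

The *label distribution* of a system is that of a uniform point. In the next lemma the hidden state includes a label, so deals have label distributions too.

**Lemma 2.** *For every local constraint there are rules $R$ with payoffs in $[0,1]$, a rational function $\mathrm{alarm}(\omega,a_1,a_2)$ with values in an interval of length $3$, and a constant $C$, such that the following hold for all $\epsilon,\eta\in(0,1]$.*

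*(a) Every system whose points are all valid yields a deal with the same label distribution, under which every $\epsilon$-Nash equilibrium has expected alarm at most $C\sqrt\epsilon$.*

*(b) Let $\mu$ be any deal under which every pure Nash equilibrium has expected alarm at most $\eta$. Then some system has at most a $C\sqrt\eta$ fraction of invalid points and has label distribution within $C\sqrt\eta$ of that of $\mu$.*

We use the following result of [3, Theorems 1.13 and 7.3] and [4, Theorem 1.1]. See also [20, Theorem 8] and the remarks after it.

**Fact 1.** *An algorithm maps each program $M$ to a rational $\lambda_M\in(0,1]$ and a formula $\varphi_M$ in conjunctive normal form. The variables of $\varphi_M$ are statements "$vw=v$", where $w$ is a word in generators $\pi_0,\pi_1,\dots$ and their inverses. If $M$ halts, then for some permutations of some nonempty finite set, every point $v$ satisfies $\varphi_M$. If $M$ does not halt, then for all permutations of every nonempty finite set, at least a $\lambda_M$ fraction of the points violate $\varphi_M$.*

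The cited papers state this for a distribution over finitely many Boolean challenges. We take $\varphi_M$ to be the conjunction of the challenges that have positive probability.

The formula $\varphi_M$ grows with $M$. To keep the rules fixed, we need a single constraint in which the label distribution selects the program.

**Lemma 3.** *There is one local constraint, with two sets of labels $\Sigma_1,\Sigma_2$, that has the following property. For a label distribution, put*
$$\Psi_n=1-2n\Pr[\Sigma_1]+n^2\Pr[\Sigma_2].$$
*From a program $M$ one can compute a positive integer $n$ and a rational $\zeta>0$ such that:*

*(a) if $M$ halts, some system has only valid points and has $\Psi_n=0$;*

*(b) if $M$ does not halt, no system has both $\Psi_n\le\zeta$ and at most a $\zeta$ fraction of invalid points.*

## 5 The size of abstractions with bounds

We begin with existence. The finiteness argument is the one that Alon used for bounded-degree graphs (see [20]).

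**Theorem 1.** *For all rules $R$ and all $\epsilon>0$, $N_R(\epsilon)$ is finite. Moreover, there is a computable function $b_R$ such that $N_R(1/k)\le\mathrm{BB}(b_R(k))$ for all $k\ge1$.*

The next two theorems show that this bound cannot be improved in general, beyond a computable change of argument. Let $R^*$ be the rules that Lemma 2 gives for the constraint of Lemma 3.

**Theorem 2.** *There is a computable positive integer function $b$ such that the two-player general-sum rules $R^*$ satisfy*
$$N_{R^*}(0,\epsilon)>\mathrm{BB}(k)\qquad\text{whenever }0<\epsilon\le 1/b(k).$$

**Theorem 3.** *There are fixed two-player zero-sum rules $R^{\rm zs}$ such that, with $b$ as in Theorem 2,*
$$N_{R^{\rm zs}}(\delta,\epsilon)>\mathrm{BB}(k)\qquad\text{whenever }0<\delta\le\tfrac12\text{ and }0<\epsilon\le\frac{\delta}{5b(k)}.$$
*In particular, $N_{R^{\rm zs}}\big(1/(10b(k))\big)>\mathrm{BB}(k)$.*

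Theorem 3 rests on a general reduction. An additive guarantee for *approximate* equilibria of zero-sum games yields a guarantee for *exact* equilibria of general-sum games. The reason is that the outcome of a profile can display a deviation that gains δ. If the regret is at most $\delta+\epsilon$, then that deviation is nearly a best response. The reduction needs $\delta>0$, and we claim no lower bound for exact equilibria of zero-sum games.

## 6 Consequences for abstraction methods

The first consequence rules out every computable size guarantee, whatever the running time of the method that builds the abstraction.

**Corollary 1.** *As functions of $j$, each of $N_{R^*}(0,1/j)$, $N_{R^{\rm zs}}(1/j)$ and $N_{R^{\rm zs}}(1/j,1/j^2)$ is finite and eventually exceeds every computable function.*

To see this, take $b$ strictly increasing and let $F$ be computable and nondecreasing. For $10b(k)\le j<10b(k+1)$, all three quantities exceed $\mathrm{BB}(k)$. For large $k$, this exceeds $F(10b(k+1))\ge F(j)$.

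Abstraction is also used to discretize infinite games. Definition 1 still makes sense when the original signals lie in standard Borel spaces and strategies are measurable.

**Corollary 2.** *There are $\epsilon_0>0$ and a deal for $R^*$ with standard Borel signal spaces that has no finite $(0,\epsilon_0)$-abstraction. There is also such a deal for $R^{\rm zs}$ that has no finite $\epsilon_0$-abstraction.*

### 6.1 Necessity of correlated signals

The lower bounds do not apply when the signals are only weakly correlated. The following is an application of the standard entropy-increment proof of weak regularity [8, 22]. We include it to mark the scope of the theorems.

**Proposition 1.** *Suppose that the two signals have mutual information $I$ nats and that each player has at most $A$ actions. Then some merging of size at most $A^{2(I+\ln|\Omega|)/\epsilon^2}$ is an $\epsilon$-abstraction, with the usual lifted strategies.*

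Thus a bound on the mutual information gives a size that is exponential in $1/\epsilon^2$. Without an assumption on the deal, no computable bound holds for $R^*$ or $R^{\rm zs}$.

## A Proof of Lemma 1

Refining a partition until it stabilizes would accumulate error over an unbounded number of steps. Instead, we show that partitions can be repaired, and then use the minimax theorem to find one that is nearly as fine as possible. Improving an almost invariant set by averaging and thresholding is an idea used by Kun [17]. The distribution in Step 3 is a maximal lottery in the sense of Fishburn [7].

*Proof.* We may assume $\eta\le1$. Note that $\partial$ is subadditive when maps are combined into a tuple.

**Step 1: transport.** We claim that for every map $c$ and letter $a$ there is a map $T_ac$ with
$$\Pr_{\gamma_a}[T_ac(x)\ne c(x')]\le4q\,\partial c,\qquad \partial(T_ac)\le\tfrac12\partial c+2\eta. \tag{2}$$

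Let $p_x$ be the distribution of $c(x')$ given $x$ under $\gamma_a$, and let $t_x=1-\max_jp_x(j)$. Since $t_x\le1-\|p_x\|_2^2$, we have $\mathbb E\,t_x\le q\,\partial c$.

Call a sibling pair *close* if $\|p_{x'}-p_{x''}\|_\infty\le1/(128q)$. Give each value $j$ of $c$ an independent uniform bit $\xi(j)$, so that $K_a(\xi\circ c)(x)=\langle p_x,\xi\rangle$. If a pair is not close, flipping one particular bit changes $\langle p_{x'}-p_{x''},\xi\rangle$ by more than $1/(128q)$. The event in (1) then occurs for at least half of all $\xi$. Hence pairs are close except with probability $2\eta$.

Draw $U$ uniformly from $[1/2,3/4]$. Let $d_U(x)$ be the value $j$ with $p_x(j)>U$, or a new value $\bot$ if there is none.

For a close pair, $d_U(x')\ne d_U(x'')$ requires $U$ to lie between $p_{x'}(j)$ and $p_{x''}(j)$ for one of at most two values $j$. This has probability at most $8/(128q)=1/(16q)$. It is impossible if $t_{x'}<1/8$, and $\Pr[t_{x'}\ge1/8]\le8q\,\partial c$. So $\mathbb E_U\,\partial d_U\le2\eta+\frac12\partial c$. Fix a $U$ that meets this bound and put $T_ac=d_U$.

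Given $x$, the probability that $d_U(x)\ne c(x')$ equals $t_x$ if $t_x<1/4$, and is at most $1\le4t_x$ otherwise. This proves (2).

**Step 2: repair.** Suppose that $\partial c>8\eta$. By (2), both $\partial(T_ec)$ and $\partial(T_eT_ec)$ are at most $\frac34\partial c$. Since $\gamma_e$ is symmetric, two applications of (2) show that $T_eT_ec$ differs from $c$ on a set of measure at most $8q\,\partial c$. Repeat this until $\partial\le8\eta$, and sum the geometric series. It follows that every map $c$ agrees, outside measure $32q\,\partial c$, with a map $c^*$ that has $\partial c^*\le8\eta$.

**Step 3: a lottery over partitions.** Let $m_c(x)$ be the measure of the cell of $c$ that contains $x$. Define
$$\phi(u,v)=\frac{v-u}{v+u},\qquad \Phi(c,d)=\mathbb E_x\,\phi\big(m_c(x),m_d(x)\big).$$
The function $\Phi$ is antisymmetric and depends only on the two partitions.

If $c$ and $c^*$ differ on measure $t$, then $|\Phi(c,d)-\Phi(c^*,d)|\le4t$. Indeed, the points where they differ contribute at most $2t$. For the other points, let $u_j$ and $u_j^*$ be the measures of $\{c=j\}$ and $\{c^*=j\}$. Then
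$$|\phi(u_j,v)-\phi(u_j^*,v)|=\frac{2v|u_j-u_j^*|}{(v+u_j)(v+u_j^*)}\le\frac{2|u_j-u_j^*|}{u_j+u_j^*}.$$
The set $\{c=c^*=j\}$ has measure at most $(u_j+u_j^*)/2$. These points therefore contribute at most $\sum_j|u_j-u_j^*|\le2t$.

The partitions with $\partial\le8\eta$ form a finite nonempty set. By the minimax theorem, there is a distribution $\nu$ on this set such that $\mathbb E_{d\sim\nu}\Phi(c^*,d)\le0$ for every member $c^*$. Step 2 now gives
$$\mathbb E_{d\sim\nu}\Phi(c,d)\le128q\,\partial c\qquad\text{for every map }c. \tag{3}$$

**Step 4: sampling.** Let $n=\lceil\eta^{-1/2}\rceil$ and draw $d,d_1,\dots,d_n$ independently from $\nu$. Put
$$c=(c_0,d_1,\dots,d_n),\qquad c^+=\big(c,(T_ac)_{a\in\Lambda}\big).$$
By subadditivity and (2), both $\partial c$ and $\partial c^+$ are $O(\sqrt\eta)$.

For each $x$ we have $m_c(x)\le\min_im_{d_i}(x)$. By exchangeability, $\Pr[m_d(x)<m_c(x)]\le1/(n+1)$. The function $\phi$ is increasing in its second argument and takes values in $[-1,1]$. Since $d$ is independent of $c^+$, inequality (3) gives
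$$\mathbb E\,\Phi(c^+,c)\le\mathbb E\,\Phi(c^+,d)+\frac2{n+1}=O(\sqrt\eta).$$

Fix $d_1,\dots,d_n$ for which $\Phi(c^+,c)$ meets this bound. Since $m_{c^+}\le m_c$,
$$\mathbb E_x\big[1-m_{c^+}(x)/m_c(x)\big]\le2\Phi(c^+,c)=O(\sqrt\eta).$$
The left side is at least the error made by predicting $c^+$ by its most likely value in each cell of $c$. So $T_ac=\tau_a\circ c$ outside measure $O(\sqrt\eta)$, for some map $\tau_a$ on the range $J$ of $c$. Together with (2), this gives the required bound. Replacing any value $\bot$ of $\tau_a$ by an element of $J$ cannot increase the error. ∎

## B Proof of Lemma 2

The game elicits iterated beliefs with scoring rules, as in Dekel et al. [6]. It also gives Player 1 one coordinate that does not affect her own payoff. Varying that coordinate over equilibria supplies the quantifier "for every $f$" in Lemma 1. All implied constants in this appendix depend only on the local constraint.

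### B.1 The rules

Let $S_0=S\cup\{0\}$ be the set of *directions*, and let $\Omega=S_0\times\Sigma$. A *path* is a sequence of directions. The *letters* are the following paths of length two:
$$s=(s,0),\qquad s^{-1}=(0,s)\quad(s\in S),\qquad e=(0,0).$$
There are $q=2|S|+1$ of them, and a word in the letters is a path by concatenation. Put
$$L=2\max_{w\in W}|w|+4,\qquad Q=2560qL,\qquad\kappa=L/Q,$$
where $|w|$ counts letters. For a path $p$, $|p|$ counts directions, and $sp$ denotes the direction $s$ followed by $p$. We consider paths of length at most $L$. Player 1 owns those of even length and Player 2 owns the others.

An action of Player $i$ consists of a direction $t_i$ and, for each path $p$ that she owns, a *guess* $g_p\in\Sigma$ and a *forecast* $r_p\in\{0,1/Q,\dots,1\}$. In state $(s,\lambda)$ she receives
$$\mathbf 1[t_i=s]+\sum_{p:\ i\text{ owns }sp}\Big(\mathbf 1[g_{sp}=g_p]-(r_{sp}-r_p)^2\Big).$$
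Player 1 also receives $\mathbf 1[g_\emptyset=\lambda]$. We rescale these payoffs affinely into $[0,1]$.

Each term involves just one of the player's own coordinates, so she can optimize them separately. The coordinate $r_\emptyset$ does not appear in Player 1's payoff.

A play in state $(s,\lambda)$ is *bad* if any of the following holds.

- (B1) $g_\emptyset\ne\lambda$, or $g_{sp}\ne g_p$ for some $p$ with $|p|<L$.
- (B2) $|r_{sp}-r_p|>2\kappa$ for some $p$ with $1\le|p|<L$.
- (B3) The pattern $P=(g_w)_{w\in W}$ is not allowed, or $|r_{we}-r_e|>1/2$ for some $w\in\mathrm{Fix}(P)$.

Define
$$\mathrm{alarm}=\mathbf 1[\text{bad}]+\mathbf 1[t_1=s]+\mathbf 1[t_2=s]-2/|S_0|.$$

### B.2 Part (a)

Draw $v\in V$ and $s\in S_0$ uniformly and independently. The state is $(s,\ell(v))$, and the signals are $x=v$ and $y=vs$, where $v0=v$. Each signal separately is independent of $s$. The expected alarm of any profile therefore equals $\Pr[\text{bad}]$.

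A player's signal $z$ and the direction $s$ determine the opponent's signal $z'$. For a signal $z$ of the owner of a path, define $z[\emptyset]=z$ and $z[sp]=z'[p]$. Then $x[w]=xw$ for every word $w$, with $e$ acting as the identity.

Fix an $\epsilon$-Nash equilibrium. Changing one coordinate can improve its term by only $O(\epsilon)$. Hence $g_\emptyset=\ell(x)$ except with probability $O(\epsilon)$.

Suppose that $g_p=\ell(z'[p])$ except with probability $O(\epsilon)$. Then the guess $\ell(z[sp])$ would match $g_p$ in direction $s$ with probability $1-O(\epsilon)$, so $g_{sp}$ does too. The direction is independent of $z$. By induction, every guess satisfies $g_p=\ell(z[p])$ except with probability $O(\epsilon)$.

Next let $f(x)=\mathbb E[r_\emptyset\mid x]$, and let $m$ be the conditional mean of $r_p$ given $z$ and direction $s$. The excess squared loss of $r_{sp}$ over the best grid point is at least $\big(|r_{sp}-m|-\frac1{2Q}\big)_+^2$. Therefore
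$$\mathbb E\Big(|r_{sp}-m|-\tfrac1{2Q}\Big)_+=O(\sqrt\epsilon).$$
For $p=\emptyset$ we have $m=f(z[s])$. Induction and Jensen's inequality give
$$\mathbb E\Big(|r_p-f(z[p])|-\tfrac{|p|}{2Q}\Big)_+=O(\sqrt\epsilon)\qquad(1\le|p|\le L).$$

By Markov's inequality, except with probability $O(\sqrt\epsilon)$, all guesses are correct and all forecasts with $p\ne\emptyset$ are within $\kappa$ of $f(z[p])$. In that event (B1) and (B2) do not occur. Neither does (B3), because $x$ is valid. ∎

### B.3 Part (b)

Discard signals of probability zero, and let $\alpha$ and $\beta$ be the marginals of $\mu$ on $X$ and $Y$.

For $f:X\to\{0,1\}$, define a pure profile $\sigma^f$ as follows. Set $r_\emptyset=f(x)$. Choose $t_1,t_2$ and all other coordinates optimally, in order of path length, with a fixed tie-breaking rule. This is a Nash equilibrium, and its guesses do not depend on $f$. An optimal $t_i$ is correct with probability at least $1/|S_0|$. So under every $\sigma^f$,
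$$\Pr[\text{bad}]\le\eta,\qquad\Pr[t_i=s]\le1/|S_0|+\eta. \tag{4}$$

**Step 1: equalizing the marginals.** Let $\mu_s(x,y)=|S_0|\Pr_\mu[s,x,y]$. We have $\Pr[t_1=s]=\mathbb E_x\max_s\Pr[s\mid x]$, so (4) gives
$$\mathbb E_x\sum_s\big|\Pr[s\mid x]-1/|S_0|\big|\le2|S_0|\eta.$$
The same holds for $y$. Thus the marginals of $\mu_s$ are within $O(\eta)$ of $\alpha$ and $\beta$ in $\ell_1$.

Scale down the rows of $\mu_s$ that exceed $\alpha$, and then the columns that exceed $\beta$. Add the normalized product of the remaining deficits. The result is a distribution $\tilde\mu_s$ with marginals exactly $\alpha$ and $\beta$, and with $\|\tilde\mu_s-\mu_s\|_1=O(\eta)$.

For a letter $a=(s,t)$ put
$$\gamma_a(x,x')=\sum_y\tilde\mu_s(x,y)\,\tilde\mu_t(x',y)/\beta(y).$$
Both marginals of $\gamma_a$ are $\alpha$. The distribution $\gamma_e$ is symmetric, and inverse letters have transposed distributions.

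For a word $w=a_1\cdots a_h$, write $K_w=K_{a_1}\cdots K_{a_h}$. The *walk along $w$* starts from $x_0\sim\alpha$ and draws $x_i\sim\gamma_{a_i}(\cdot\mid x_{i-1})$. Then $K_wf(x_0)=\mathbb E[f(x_h)\mid x_0]$.

**Step 2: the forecasts are accurate.** Let $f_\emptyset=f$, and let $f_{sp}$ be the conditional expectation of $f_p$ under $\tilde\mu_s$, given the signal $z$ of the owner of $sp$. For words, $f_w=K_wf$.

Let $m(z)$ and $\tilde m(z)$ be the conditional means of $r_p$ under $\mu_s$ and $\tilde\mu_s$. Where the former is undefined, set $m(z)=r_{sp}(z)$. Writing $z'$ for the opponent's signal,
$$\mathbb E|\tilde m-m|=\sum_z\Big|\sum_{z'}(\tilde\mu_s-\mu_s)(z,z')\big(r_p(z')-m(z)\big)\Big|=O(\eta).$$
Also $|r_{sp}-m|\le1/(2Q)$. Induction and Jensen's inequality give $\mathbb E\big(|r_p-f_p|-|p|/(2Q)\big)_+=O(\eta)$. Hence, uniformly in $f$,
$$\Pr\big[|r_p-f_p|>\kappa\big]=O(\eta). \tag{5}$$

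**Step 3: applying Lemma 1.** Let $a$ and $b$ be letters. Use (4) and (B2) for each of the two halves of a $\gamma_b$-step. This gives $|r_{ba}(x)-r_a(x')|\le4\kappa$ except with probability $O(\eta)$. By (5), a sibling pair then satisfies
$$|K_af(x')-K_af(x'')|\le10\kappa=\tfrac1{256q}$$
except with probability $O(\eta)$. In the same way, (B1) gives $g_b(x)=g_\emptyset(x')$ except with probability $O(\eta)$. So $\partial g_\emptyset=O(\eta)$.

Apply Lemma 1 with $c_0=g_\emptyset$. We obtain $c:X\to J$, maps $\tau_a$ with error at most some positive $\theta=O(\sqrt\eta)$, and $\bar\ell:J\to\Sigma$ with $g_\emptyset=\bar\ell\circ c$. Let $\tau_w$ apply the maps of the letters of $w$ in order. Let $\omega_j=\alpha(c^{-1}(j))$ be the *weight* of the cell $j$.

**Step 4: most cells satisfy the constraint.** Fix $w\in W$ and consider the walk along $w$. Except with probability $O(\sqrt\eta)$, we have both $c(x_h)=\tau_w(c(x_0))$ and, by (B1), $g_w(x_0)=g_\emptyset(x_h)$. Thus the guessed pattern at $x$ equals $\big(\bar\ell(\tau_w(c(x)))\big)_{w\in W}$ except with probability $O(\sqrt\eta)$. By (B3), the guessed pattern is allowed except with probability $\eta$.

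Now take any $\xi:J\to\{0,1\}$ and let $f=\xi\circ\tau_e\circ c$. The symmetry of $\gamma_e$ gives $\mathbb E|K_ef-\xi\circ c|\le\theta$. The walk along $w$ then gives
$$\mathbb E|K_wK_ef-\xi\circ\tau_w\circ c|=O(\sqrt\eta).$$
By Markov's inequality and (5), outside a set of measure $O(\sqrt\eta)$,
$$\xi(\tau_w(c(x)))\ne\xi(c(x))\quad\Longrightarrow\quad|r_{we}(x)-r_e(x)|>1/2.$$

A uniformly random $\xi$ separates two distinct cells with probability $1/2$, and the guessed pattern $P(x)$ does not depend on $\xi$. Averaging (4) over $\xi$ and using (B3) gives
$$\Pr\big[w\in\mathrm{Fix}(P(x))\text{ and }\tau_w(c(x))\ne c(x)\big]=O(\sqrt\eta).$$
So $(J,\tau,\bar\ell)$ satisfies the local constraint outside a set of cells of weight $O(\sqrt\eta)$.

**Step 5: passing to permutations.** For a large integer $D$, let
$$V=\{(j,i):j\in J,\ 1\le i\le\lceil D\omega_j\rceil\},\qquad\ell(j,i)=\bar\ell(j).$$
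For a generator $s$, let $J_s=\{j:\tau_{s^{-1}}(\tau_s(j))=j\}$. Under $\gamma_s$, the equations $c(x')=\tau_s(c(x))$ and $c(x)=\tau_{s^{-1}}(c(x'))$ both hold except with probability $2\theta$. Therefore
$$\sum_{j\in J_s}\min(\omega_j,\omega_{\tau_s(j)})\ge1-2\theta.$$

Send $(j,i)$ to $(\tau_s(j),i)$ whenever $j\in J_s$ and the image lies in $V$. This map is injective, and its inverse acts by $\tau_{s^{-1}}$ on the first coordinate. For large $D$, its domain and range each omit at most a $3\theta$ fraction of $V$. Extend it to a permutation.

All but an $O(\theta)$ fraction of the points now satisfy $(j,i)w=(\tau_w(j),i)$ for every $w\in W$. As $D\to\infty$, the distribution of $j$ tends to the weights. By Step 4, only an $O(\sqrt\eta)$ fraction of the points are invalid. The label distribution tends to that of $g_\emptyset$, which by (B1) is within $\eta$ of that of $\mu$. ∎

## C Proof of Lemma 3

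We lay out a computation on square grids, as is usual in tiling arguments [2]. The columns carry the permutations $\pi_j$, and the rows carry partial products of them. The side length of the square identifies the program.

### C.1 The constraint

Enumerate the programs as $M_1,M_2,\dots$. The formula $\varphi_M$ can be evaluated at a point $v$ by a *script*. The script keeps a word, initially empty, and a flag, initially $0$. Its instructions are as follows.

- *Reset* empties the word.
- *Multiply* appends $\pi_j$ or $\pi_j^{-1}$.
- *Test* sets the flag to $1$ if the word fixes $v$. A second version does so if the word moves $v$.
- *Check* requires the flag to be $1$ and then clears it.

The script builds and tests the word of each literal, and checks at the end of each clause. The sequence of instructions does not depend on $v$.

Fix a deterministic Turing machine with tape cells $0,1,2,\dots$ that, on input $1^m$, computes the script of $\varphi_{M_m}$, issues it, and halts. It issues an instruction by entering a state marked with that instruction. For a multiplication, the head position specifies $j$. The halting state is unmarked.

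Let $n(m)$ be the number of configurations in this run. By padding, we may assume that $n(m)>m$ and that $n$ is strictly increasing. For example, the machine can first simulate its own run on $1^{m-1}$ without issuing instructions.

The generators are $\mathsf r$ (right), $\mathsf u$ (up), $\mathsf g$ and $\mathsf a$. A label consists of a *tile*, a flag and one of three colors. A tile records three markers $B,L,D$ (bottom, left and diagonal), a bit *seen*, a tape symbol, and possibly a head with its state. A point $z$ is valid if it meets the following conditions.

**Geometry.**

- $z\mathsf{ru}=z\mathsf{ur}$.
- The marker $B$ agrees at $z$ and $z\mathsf r$, the marker $L$ at $z$ and $z\mathsf u$, and the marker $D$ at $z$ and $z\mathsf{ru}$.
- Any two markers at $z$ imply the third.
- *Seen* holds at $z$ exactly when $z$ has $D$, or $z$ lacks $B$ and *seen* holds at $z\mathsf u^{-1}$.
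- If $z$ has $B$, then *seen* holds at $z\mathsf u^{-1}$.

**Computation.**

- A point with $B$ and $L$ holds the symbol $1$ and the head in its initial state.
- Any other point with $B$ holds no head. Its symbol is blank or $1$, and can be $1$ only if $z\mathsf r^{-1}$ holds $1$.
- If $z\mathsf u$ lacks $B$, its symbol and head follow from those at $z\mathsf r^{-1},z,z\mathsf r$ by the transition function. Here $z\mathsf r^{-1}$ is ignored if $z$ has $L$, and $z\mathsf r$ is ignored if it has $L$.
- A head at $z$ is in the halting state exactly when $z\mathsf u$ has $B$.

**Registers.**

- The points $z$ and $z\mathsf g$ have the same tile. Also $z\mathsf{gu}=z\mathsf{ug}$ and $z\mathsf{ar}=z\mathsf{ra}$.
- The points $z$ and $z\mathsf r$ have the same flag.
- If $z$ and $z\mathsf a$ have the same color, then $z\mathsf a=z$.
- If $z$ has $B$, then $z\mathsf a=z$ and its flag is $0$.
- If $z$ holds a nonhalting head, then $z\mathsf{ua}$ equals $z\mathsf u$ for a reset, $z\mathsf{ag}^{\pm1}\mathsf u$ for a multiplication, and $z\mathsf{au}$ otherwise.
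- If $z$ holds a nonhalting head, the flag at $z\mathsf u$ is obtained from the flag at $z$ as in the script. A test compares the colors of $z$ and $z\mathsf a$, and a check requires flag $1$ at $z$.

Each condition restricts finitely many nearby labels, or requires a fixed word to fix $z$ when those labels form a given pattern. So this is a local constraint. Let $\Sigma_1$ be the labels with $B$, and $\Sigma_2$ those with both $B$ and $L$. For $M=M_m$ put
$$n=n(m),\qquad H=16n(n+1)^2,\qquad\zeta=9^{-4H}\lambda_M/H.$$
Let $w_i$ be the word of the script before the instruction, if any, of configuration $i$.

### C.2 Part (a)

By Fact 1, there are permutations $\pi_j$ of a finite set $V_0$ such that every point satisfies $\varphi_M$. Let unused generators act as the identity. On $V_0\times\mathbb Z_n\times\mathbb Z_n$, let $\mathsf u$ increase the second coordinate and $\mathsf r$ the third, and put
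$$(v,i,j)\mathsf g=(v\pi_j,i,j),\qquad(v,i,j)\mathsf a=(vw_i,i,j).$$

For $0\le i,j<n$, the markers $B,L,D$ mean $i=0$, $j=0$ and $i=j$, and *seen* means $i\ge j$. Row $i$ holds configuration $i$ and the current flag of the script at $v$. Color each nontrivial cycle of $\mathsf a$ properly with three colors. Every point is then valid. Since $\Pr[\Sigma_1]=1/n$ and $\Pr[\Sigma_2]=1/n^2$, we have $\Psi_n=0$. ∎

### C.3 Part (b)

Suppose that a system $V$ has $\Psi_n\le\zeta$ and at most a $\zeta$ fraction of invalid points. Call a point *clean* if all points within word distance $4H$ of it are valid. A ball of that radius has at most $9^{4H}$ points. So the fraction $t$ of points that are not clean satisfies $t\le\lambda_M/H$.

**Step 1: finding squares.** For $1\le h\le H$, let $V_h$ be the set of points $v$ with the following properties. The points $v\mathsf u^i\mathsf r^j$ with $0\le i,j\le h$ are all valid. Among them, $B$ holds exactly for $i\in\{0,h\}$, $L$ holds exactly for $j\in\{0,h\}$, and $D$ holds whenever $i=j$. The points with $i,j<h$ form the *square* of $v$.

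The bottom row of a square holds an input $1^{m'}$. Its rows are the first $h$ configurations on that input, since the head cannot leave the square in $h-1$ steps. The last of them is halting, so $h=n(m')$. In particular, every square of side $n$ holds the run on $1^m$.

From a point of a square we recover $v,i,j$ by moving down to the first $B$ and then left to the first $L$. Also, $v$ determines $h$. Thus squares are disjoint and have $h^2$ points each. With $\beta_h=|V_h|/|V|$, we get $\sum_h\beta_hh^2\le1$.

*Claim.* Let $z$ have $B$, and let all points within distance $3H$ of $z$ be valid. Suppose that the next $B$ above $z$ is at height $h\le H$. Then $z\mathsf u^j$ has $D$ for some $0\le j<h$, and $z\mathsf r^{-j}\in V_h$ for every such $j$.

Such a $j$ exists because *seen* holds at $z\mathsf u^{h-1}$. Near $z$, the generators $\mathsf r$ and $\mathsf u$ commute and $B$ is constant along rows. Following the diagonal down from $z\mathsf u^j$ shows that $v=z\mathsf r^{-j}$ has $B$ and $D$, and hence $L$. The diagonal points of $v$ at heights $0<i<h$ have $D$ but not $B$, so they lack $L$. The one at height $h$ has $D$ and $B$, so it has $L$. Since $L$ is constant along columns, the claim follows.

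**Step 2: many squares have side $n$.** Points with $B$ that have no $B$ among the next $H$ points above them start disjoint column segments of length $H$. They therefore form at most a $1/H$ fraction of $V$. By the claim,
$$\Pr[\Sigma_1]\le\sum_h\beta_hh+\frac1H+t,\qquad\Pr[\Sigma_2]\ge\sum_h\beta_h.$$
For $h\ne n$ we have $(h-n)^2\ge h^2/(n+1)^2$. Using $t\le1/H$,
$$\Psi_n\ge\Big(1-\sum_h\beta_hh^2\Big)+\sum_h\beta_h(h-n)^2-\frac{4n}H\ge\frac{1-\beta_nn^2}{(n+1)^2}-\frac1{4(n+1)^2}.$$
Since $\Psi_n\le\zeta\le1/(4(n+1)^2)$, it follows that $\beta_n\ge1/(2n^2)$.

**Step 3: clean corners satisfy the formula.** Define permutations $\pi_j=\mathsf r^j\mathsf g\mathsf r^{-j}$ of $V$ for $0\le j<n$. Let $v\in V_n$ be clean. We show by induction that
$$v\mathsf u^i\mathsf a=vw_i\mathsf u^i\qquad(0\le i<n). \tag{6}$$
All points used below lie within distance $H$ of $v$, so the commutation conditions apply.

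The case $i=0$ holds because $v$ has $B$. Assume (6) for some $i<n-1$, and let $z=v\mathsf u^i\mathsf r^j$ hold the head. Then
$$z\mathsf a=vw_i\mathsf r^j\mathsf u^i,\qquad z\mathsf{ag}^{\pm1}=vw_i\pi_j^{\pm1}\mathsf r^j\mathsf u^i.$$
In each of its three cases, the register condition gives $z\mathsf{ua}=vw_{i+1}\mathsf r^j\mathsf u^{i+1}$. Moving $j$ steps to the left proves (6) for $i+1$.

By (6), the points $z$ and $z\mathsf a$ have the same color exactly when $vw_i=v$. So the flags follow the script at $v$, every check succeeds, and $v$ satisfies $\varphi_M$.

Furthermore, $v\pi_j\in V_n$. The column above $v\mathsf r^j\mathsf g$ has the same tiles as the column above $v\mathsf r^j$, up to height $n$. It therefore has its next $B$ at height $n$ and a $D$ at height $j$, and the claim applies.

**Step 4: restricting to the corners.** At most a fraction $t'=2n^2t$ of $V_n$ is not clean. Restrict each $\pi_j$ to the points of $V_n$ that it maps into $V_n$, and extend this restriction to a permutation $\pi_j'$ of $V_n$. Then $\pi_j'$ and its inverse each differ from $\pi_j$ and its inverse on at most a $t'$ fraction of $V_n$.

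The script has at most $n$ multiplications. Under the new permutations, the fraction of $V_n$ that violates $\varphi_M$ is therefore at most
$$(n+1)t'\le2n^2(n+1)\lambda_M/H<\lambda_M.$$
By Fact 1, $M$ halts. ∎

## D Proof of Theorem 1

*Proof.* It suffices to take $\epsilon=1/k$. Partition $\Delta(\Omega\times A_1\times A_2)\times[0,2]$ by a rational grid into finitely many cells of diameter at most $\epsilon$ in each of the two factors. The *signature* of a deal is the set of cells that contain the pair (outcome, regret) of some profile.

Two deals with the same signature are $\epsilon$-abstractions of each other. There are finitely many signatures. So there is a least $N$ such that every signature that occurs does so at size at most $N$, and $N_R(\epsilon)\le N$.

Whether a signature occurs at a given size is a first-order statement about the reals, and is decidable [23]. Consider the program that is given $k$ and the number of signatures that occur, and tries sizes $1,2,\dots$ until it has found them all. It halts after at least $N$ steps. The number of signatures has a bound computable from $k$, and hence so does the length of this program. ∎

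## E Proof of Theorem 2

*Proof.* Take the constant $C$ of Lemma 2 to be an integer. For a program $M$, compute $n$ and $\zeta$ from Lemma 3. Changing a label distribution by $t$ changes $\Psi_n$ by at most $3n^2t$. Compute rationals $\eta_M,\epsilon_M\in(0,1]$ with
$$\eta_M+3n^2C\sqrt{\eta_M}\le\zeta,\qquad C\sqrt{\epsilon_M}+3n^2\epsilon_M\le\eta_M.$$
Say that a deal *passes for $M$* if $\Psi_n\le\eta_M$ and every pure Nash equilibrium has expected alarm at most $\eta_M$. We record two facts.

(i) *If $M$ does not halt, no deal passes.* Otherwise Lemma 2(b) would give a system that contradicts Lemma 3(b).

(ii) *If $M$ halts, there is a deal $\mu$ all of whose $(0,\epsilon_M)$-abstractions pass.* Take the deal given by Lemmas 3(a) and 2(a), and let $\mu'$ be such an abstraction. Every Nash equilibrium under $\mu'$ has an outcome within $\epsilon_M$ of that of an $\epsilon_M$-Nash equilibrium under $\mu$. Its expected alarm is thus at most $C\sqrt{\epsilon_M}+3\epsilon_M\le\eta_M$. Since an equilibrium exists, the label distributions are also within $\epsilon_M$. So $\mu'$ has $\Psi_n\le3n^2\epsilon_M\le\eta_M$.

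We finish with a self-reference argument of the kind used in [11]. By Kleene's recursion theorem, from any program $P$ we can compute a program $M_P$ that behaves as follows. It runs $P$. If $P$ halts after $T$ steps, it decides by [23] whether some deal of size at most $T$ passes for $M_P$ itself. It halts if there is none, and loops forever otherwise.

Suppose that $P$ halts after $T$ steps. If a deal of size at most $T$ passed, then $M_P$ would not halt, contradicting (i). So no such deal passes, and $M_P$ halts. By (ii), $N_{R^*}(0,\epsilon_{M_P})>T$.

Let $b(k)$ be the maximum of $1$ and the numbers $\lceil1/\epsilon_{M_P}\rceil$ over all programs $P$ of length at most $k$, halting or not. This function is computable and gives the theorem. ∎

## F Proof of Theorem 3

The construction separates a player's announced action from her deviation, in the spirit of the Nikaidô–Isoda function [21].

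*Proof.* Let $R$ be any rules with payoffs in $[0,1]$. We define zero-sum rules $\hat R$ and show that
$$N_{\hat R}(\delta,\epsilon)\ge N_R(0,5\epsilon/\delta)\qquad\text{for }0<\delta\le\tfrac12,\ 0<\epsilon\le\delta/2. \tag{7}$$
The theorem then follows from Theorem 2 with $R=R^*$.

A state of $\hat R$ is a pair $(\omega,\chi)$ with $\chi\in\{0,1\}$. Player $i$ chooses an *announcement* $a_i\in A_i$, a bit $e_i$, and a *bet* $d_i\in A_i\cup\{\text{pass}\}$. Her winnings $G_i$ are $0$ if she passes, and otherwise
$$G_i=\chi\cdot\frac{u_i(\omega,d_i,a_{-i})+2e_{-i}}3.$$
Her payoff is $G_i-G_{-i}$. We will also use the statistic
$$F_i=\chi\cdot\frac{u_i(\omega,a_i,a_{-i})+2e_{-i}}3\in[0,1],$$
which is what she would win by betting her own announcement.

Given a deal $\mu$ for $R$, form $\hat\mu$ by adding an independent hidden bit with $\Pr[\chi=1]=2\delta$. Let $\hat\mu'$ be a $(\delta,\epsilon)$-abstraction of $\hat\mu$, and let $\rho$ be its probability of $\chi=1$. Applying Definition 1 to any Nash equilibrium gives $|\rho-2\delta|\le\epsilon$. Hence $1\le3\delta/\rho\le2$.

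Let $\mu'$ be $\hat\mu'$ conditioned on $\chi=1$. It is a deal for $R$ of no larger size. We show that it is a $(0,5\epsilon/\delta)$-abstraction of $\mu$.

Let $\sigma'$ be a Nash equilibrium of $\Gamma(R,\mu')$, with payoffs $U_i\in[0,1]$. Define a profile $\hat\sigma'$ in which both players announce according to $\sigma'$ and pass. They draw their bits independently of everything else, with probabilities chosen so that
$$U_i+2\Pr[e_{-i}=1]=3\delta/\rho.$$
Then $\mathbb EF_i=\delta$. Both payoffs are $0$. Since the opponent passes, a best deviation for Player $i$ is to bet a best response to $\sigma'_{-i}$, which earns exactly $\delta$. Thus $\hat\sigma'$ is a $\delta$-Nash equilibrium.

Let $\hat\sigma$ be a $(\delta+\epsilon)$-Nash equilibrium under $\hat\mu$ whose outcome is within $\epsilon$ of that of $\hat\sigma'$. Its announcements define a profile $\sigma$ of $\Gamma(R,\mu)$. Condition both outcomes on $\chi=1$, an event of probability $2\delta$ under $\hat\mu$. This shows that the outcomes of $\sigma$ and $\sigma'$ are within $2\epsilon/(2\delta)=\epsilon/\delta$.

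Suppose that a best response gains $\gamma$ for Player $i$ against $\sigma$. In $\hat\sigma$, let her keep her announcement and bit, and bet this best response. This leaves $G_{-i}$ unchanged. Her new expected winnings are
$$\mathbb E_{\hat\sigma}F_i+\tfrac23\delta\gamma\ge\delta-\epsilon+\tfrac23\delta\gamma.$$
Her old expected winnings were at most $\epsilon$, because they are $0$ under $\hat\sigma'$. Therefore
$$\delta-2\epsilon+\tfrac23\delta\gamma\le\delta+\epsilon,$$
so $\gamma\le9\epsilon/(2\delta)\le5\epsilon/\delta$. This proves (7). ∎

## G Proof of Corollary 2

*Proof.* The *ergodic value* of a subgroup test is its maximum acceptance probability over invariant random subgroups of the free group. It is the limit of a nonincreasing sequence computable from the test [3, Theorem 1.10]. It equals $1$ for the test of every halting program. If it were less than $1$ for every nonhalting program, those programs could be enumerated. So some nonhalting $M$ has ergodic value $1$.

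Every invariant random subgroup of a finitely generated group is the stabilizer of a random point in a measure-preserving action on a standard probability space [1]. Hence there is such an action in which almost every point satisfies $\varphi_M$.

Apply the construction of Appendix C.2 to this action. The coloring can be chosen Borel, because a Borel graph of degree at most two has a Borel proper 3-coloring [12]. Appendix B.2 uses only that the generators preserve the measure and that almost every point is valid. It therefore gives a deal $\mu$ with $\Psi_n=0$ that satisfies the conclusion of Lemma 2(a).

By the argument for (ii) in Appendix E, every finite $(0,\epsilon_M)$-abstraction of $\mu$ passes for $M$. By (i), there is none. The reduction in Appendix F does not use finiteness of the original deal. With $\delta=1/2$, it shows that $\hat\mu$ has no finite $(\epsilon_M/10)$-abstraction. Take $\epsilon_0=\epsilon_M/10$. ∎

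## H Proof of Proposition 1

*Proof.* Start with one bucket per player. Write $P_1$ and $P_2$ for the random buckets of the two signals, and consider the potential
$$\mathrm I(P_1;P_2)+\mathrm I(\omega;P_1,P_2)\in[0,\ I+\ln|\Omega|].$$

Suppose that lifting some abstract profile increases a player's best-response value by more than $\epsilon$, say that of Player 1. Split her buckets according to a pure best response, obtaining $P_1'$.

Compare the true distribution of $(P_1',P_2,\omega)$ with the one in which $P_1'$ is redrawn given $P_1$ alone. Under the second, the best response becomes a strategy of the abstract game. So the two distributions give expected payoffs that differ by more than $\epsilon$, and their distance exceeds $\epsilon/2$. Pinsker's inequality gives
$$\mathrm I(P_1';P_2,\omega\mid P_1)>\epsilon^2/2.$$
The left side is exactly the increase in the potential.

The process therefore stops after at most $2(I+\ln|\Omega|)/\epsilon^2$ splits, each of which multiplies one player's number of buckets by at most $A$. At that point, lifting preserves every outcome and increases every regret by at most $\epsilon$. ∎
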